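# On the characterization of stable solvability for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

### Abstract

In this article, we ask when a finite-dimensional vector equilibrium problem with pseudomonotone scalarizations stays solvable under all small continuous perturbations that preserve convexity in the second variable. The solution set need not be bounded. We give a topological condition on the asymptotic cones $R_1^\lambda$ of the scalarized problems and prove that it is always sufficient. It is also necessary for vector optimization problems, for feasible sets containing no line, and for polyhedral feasible sets containing an affine subspace of dimension greater than twice the number of criteria. For every monotone problem it becomes necessary after auxiliary variables are added. As applications, we obtain explicit tests for line-free sets, for vector optimization and for two criteria, and we give linear monotone problems whose stability is decided by stable homotopy groups of spheres.

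Keywords: Vector equilibrium problem, stable solvability, asymptotic cone, linear scalarization, continuous selection.

2020 MSC: 90C29, 90C31, 90C33, 55Q10.

## 1. Introduction

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$. Let $K\subseteq X$ be nonempty, closed and convex, and let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Given $h:K\times K\to Y$, the vector equilibrium problem (VEP) asks for $\bar x\in K$ with
$$h(\bar x,y)\notin-\operatorname{int}C,\quad\forall y\in K.$$
Each nonzero $\lambda$ in the dual cone $C^*$ gives a scalarized problem $(EP_\lambda)$, which asks for $\bar x\in K$ with $\lambda(h)(\bar x,y)\ge0$ for all $y\in K$. Its behaviour at infinity is recorded by the cone
$$R_1^\lambda=\{d\in K^\infty:\lambda(h)(y,y+td)\le0,\ \forall y\in K,\ t>0\},$$
where $K^\infty$ is the asymptotic cone of $K$.

Under the usual continuity, convexity and pseudomonotonicity assumptions, Flores-Bazán [5] proved that $(EP_\lambda)$ has a nonempty compact solution set exactly when $R_1^\lambda=\{0\}$. The stability theory of scalar problems is built on this kind of boundedness [4, 8, 10, 13]. Bounded solution sets of vector variational inequalities were studied through scalarization by Huang, Fang and Yang [11] and by Hieu [9]. Wang and Gao [17] treated (VEP). Their stability result [17, Theorem 4.4] assumes that $R_1^\lambda=\{0\}$ for every $\lambda$ and that the perturbed problems have pseudomonotone scalarizations.

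A vector problem, however, can stay solvable although *none* of these cones is trivial. An example is $h(x,y)=(y-x,\,x-y)$ with $K=\mathbb R$ and $C=\mathbb R^2_+$ (Corollary 4.2). Each scalarization can be made unsolvable by an arbitrarily small perturbation, but not all of them at once. This suggests the following question: which property of the whole family $\{R_1^\lambda\}$ decides whether solvability survives perturbation?

Our answer is condition (S) of Section 3. It says that one cannot choose, even approximately, a unit vector in each $R_1^\lambda$ by means of an auxiliary fixed point problem depending continuously on $\lambda$. For continuous $h$ that vanishes on the diagonal, is $C$-convex in the second variable and has pseudomonotone scalarizations, we prove the following.

- Condition (S) implies stable solvability. No monotonicity is required of the perturbed problems (Theorem 3.2).
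- The converse holds if $K$ contains no line, if $K$ is polyhedral with lineality dimension $\ell>2m$, if $2\ell>n+2m$, or if (VEP) is a vector optimization problem (Theorem 3.7). In particular, it holds for unconstrained problems with $n>2m$.

We do not know whether the converse holds for every $K$.

The topological tools come from elsewhere. Dold [3] related parametrized fixed point problems to stable homotopy. Passing from stable sections to actual sections in a range of dimensions is a known method for fibrations; see Klein and Williams [12]. Franek and Krčál [6] reduced the robust solvability of equations on compact domains to an extension problem for maps into spheres. What is new here is the reduction of stable solvability of (VEP) to the cones $R_1^\lambda$. The main difficulty lies in the converse, because a perturbation of (VEP) has to depend linearly on $\lambda$.

Section 2 collects definitions and topological facts. Section 3 proves the characterization, and Section 4 makes it explicit for several classes of problems.

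## 2. Notations and preliminaries

All norms are Euclidean, $Y^*$ is identified with $Y$, and $\Pi_A$ is the projection onto a closed convex set $A$. After a translation we assume $0\in K$, and we write $K_r=\{x\in K:\|x\|\le r\}$. Let $\ell$ be the dimension of $K^\infty\cap(-K^\infty)$.

Fix $e\in\operatorname{int}C$ and put
$$\Lambda=\{\lambda\in C^*:\lambda(e)=1\},\qquad \xi(z)=\max_{\lambda\in\Lambda}\lambda(z).$$
The set $\Lambda$, denoted by $C^{*0}$ in [17], is nonempty, compact and convex. The function $\xi$ is sublinear, and $z\in-\operatorname{int}C$ if and only if $\xi(z)<0$. Hence every solution of some $(EP_\lambda)$ solves (VEP).

Let $\Sigma=\{d\in K^\infty:\|d\|=1\}$. The map $\rho(z)=\Pi_{K^\infty}z/\|\Pi_{K^\infty}z\|$ retracts an open subset of $X$ onto $\Sigma$.

We denote by $\mathcal H$ the class of continuous maps $g:K\times K\to Y$ such that $g(x,x)=0$ and $g(x,\cdot)$ is $C$-convex for every $x$. The latter means that $\lambda(g)(x,\cdot)$ is convex for all $\lambda\in\Lambda$. We write $\|g\|_r$ for the maximum of $\|g\|$ on $K_r\times K_r$.

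**Definition 2.1.** A function $f:K\times K\to\mathbb R$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. A map $h\in\mathcal H$ is *$C$-monotone* if $h(x,y)+h(y,x)\in-C$ for all $x,y\in K$.

All scalarizations of a $C$-monotone map are pseudomonotone.

**Definition 2.2.** For $h\in\mathcal H$, (VEP) is *stably solvable* if there are $r,\epsilon>0$ such that the vector equilibrium problem of every $g\in\mathcal H$ with $\|g-h\|_r<\epsilon$ has a solution.

Equivalently, for every jointly continuous family $h(z,\cdot,\cdot)\in\mathcal H$ with $h(z_0,\cdot,\cdot)=h$, the perturbed problem is solvable for all $z$ near $z_0$. One direction follows from the compactness of $K_r$. For the other, regard a locally uniformly convergent sequence as a family over $\{0\}\cup\{1/k:k\ge1\}$.

**Definition 2.3.** Let $B$ be a metric space and let $\mathcal U\subseteq B\times\Sigma$ have fibres $\mathcal U_b$. An *implicit selection* of $\mathcal U$ consists of

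(i) a nonempty compact convex subset $T$ of a Euclidean space and a continuous map $\phi:B\times T\to T$;

(ii) a continuous map $d$ on $\operatorname{Fix}\phi=\{(b,t):\phi(b,t)=t\}$ with $d(b,t)\in\mathcal U_b$.

When $T$ is a point, this is an ordinary continuous selection. By Brouwer's theorem, a set with an implicit selection has no empty fibre.

Implicit selections are ordinary selections with values in a larger space. Let $D^k$ be the closed unit ball of $\mathbb R^k$, $k\ge1$. For a subset $E$ of the unit sphere $S^{n-1}$, put
$$\widehat E=\big(\mathbb R^k\times(\{0\}\cup\{sz:s>0,\ z\in E\})\big)\setminus\{(0,0)\}.$$
Let $\Omega_k(E)$ be the space of continuous maps $\omega:D^k\to\widehat E$ with $\omega(u)=(u,0)$ for $\|u\|=1$, under the uniform metric. We embed $E$ in $\Omega_k(E)$ by
$$j(z)(u)=\big(u,(1-\|u\|)z\big).$$

**Lemma 2.4.** *An open set $\mathcal U\subseteq B\times\Sigma$ has an implicit selection if and only if, for some $k$, there is a continuous map $\Psi:B\to\Omega_k(\Sigma)$ with $\Psi(b)\in\Omega_k(\mathcal U_b)$ for all $b$.*

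*Proof.* Let $(T,\phi,d)$ be an implicit selection. We may assume $T\subseteq\frac12D^k$. By Tietze's theorem, extend $d$ to a continuous map $B\times T\to X$. Set
$$\alpha(b,u)=u-\min\{1,2-2\|u\|\}\,\phi(b,\Pi_Tu).$$
Then $\alpha(b,u)=u$ for $\|u\|=1$. A zero of $\alpha$ has $\|u\|\le\frac12$, so the zero set of $\alpha$ is $\operatorname{Fix}\phi$. On some open neighborhood $O\subseteq\{\|u\|<1\}$ of this set, the vector $\tilde d(b,u)=\rho(d(b,\Pi_Tu))$ is defined and lies in $\mathcal U_b$. Choose a continuous $\theta\ge0$ equal to $1$ on $\operatorname{Fix}\phi$ and to $0$ outside $O$. Then $\Psi=(\alpha,\theta\tilde d)$ has the required property.

Conversely, write $\Psi(b)(u)=(\alpha(b,u),w(b,u))$. Take $T=D^k$ and $\phi(b,u)=\Pi_T(u-\alpha(b,u))$. The fixed points are the zeros of $\alpha$. There $w\ne0$, and we take $d=w/\|w\|$. $\square$

The space $\widehat E$ is the union of two open sets, on which the first or the second coordinate is nonzero. This exhibits it, up to homotopy, as the join $S^{k-1}*E$. Fix $z_0\in E$ and collapse the disc $j(z_0)(D^k)$. The join becomes the suspension $S^k\wedge E$, the space $\Omega_k(E)$ becomes its $k$-fold loop space, and $j$ becomes the suspension map. Freudenthal's theorem therefore takes the following form.

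**Lemma 2.5** ([7, Corollary 4.24]). *Let $E$ be $c$-connected, $c\ge1$, and of the homotopy type of a CW complex. Then $\pi_i(\Omega_k(E))\cong\pi_{i+k}(S^k\wedge E)$, the map $j$ induces the $k$-fold suspension, and the pair $(\Omega_k(E),j(E))$ is $(2c+1)$-connected.*

**Lemma 2.6** ([2]). *Let $T$ be a nonempty compact convex subset of a Euclidean space and let $\phi:[0,1]\times T\to T$ be continuous. Then $\operatorname{Fix}\phi$ contains a connected set meeting both $\{0\}\times T$ and $\{1\}\times T$.*

## 3. Characterizations of stable solvability for (VEP)

### 3.1. A sufficient condition in terms of the asymptotic cones

**Assumption 3.1.** The map $h$ belongs to $\mathcal H$, and $\lambda(h)$ is pseudomonotone for every $\lambda\in\Lambda$.

We collect the cones into the compact set
$$\mathcal R=\{(\lambda,d)\in\Lambda\times\Sigma:d\in R_1^\lambda\}$$
and consider the following condition.

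**(S)** Some open neighborhood of $\mathcal R$ in $\Lambda\times\Sigma$ has no implicit selection.

If $R_1^\lambda=\{0\}$ for a single $\lambda$, then (S) holds, because $(\Lambda\setminus\{\lambda\})\times\Sigma$ is a neighborhood of $\mathcal R$ with an empty fibre.

**Theorem 3.2.** *Suppose that Assumption 3.1 and condition (S) hold. Then there are $r,\epsilon>0$ such that the vector equilibrium problem of every $g\in\mathcal H$ with $\|g-h\|_r<\epsilon$ has a solution in $K_r$. In particular, (VEP) is stably solvable.*

*Proof.* Let $\mathcal U$ be the neighborhood in (S). Let $\mathcal U'$ be the set of $(\lambda,z)\in\Lambda\times X$ such that $\rho(z)$ is defined and $(\lambda,\rho(z))\in\mathcal U$. It is open and contains $\mathcal R$. For $g\in\mathcal H$ put
$$Z_r(g)=\{(\lambda,x)\in\Lambda\times K_r:\lambda(g)(x,y)\ge0,\ \forall y\in K_r\}.$$
We first find $r$ such that, for $g=h$,
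$$(\lambda,x)\in Z_r(g),\ \|x\|=r\quad\Longrightarrow\quad(\lambda,x/r)\in\mathcal U'.\tag{3.1}$$
This step is the asymptotic argument of [5, 17]. If there is no such $r$, we obtain $r_k\to\infty$ and $(\lambda_k,x_k)\in Z_{r_k}(h)$ with $\|x_k\|=r_k$ and $(\lambda_k,x_k/r_k)\to(\lambda,d)\notin\mathcal U'$. Clearly $d\in\Sigma$. Fix $y\in K$ and $t>0$. For large $k$, pseudomonotonicity gives $\lambda_k(h)(y,x_k)\le0$, and convexity gives
$$\lambda_k(h)\Big(y,\,y+\frac t{r_k}(x_k-y)\Big)\le0.$$
In the limit, $\lambda(h)(y,y+td)\le0$. Thus $(\lambda,d)\in\mathcal R$, a contradiction.

Fix this $r$. There is $\epsilon>0$ such that (3.1) holds whenever $\|g-h\|_r<\epsilon$. Otherwise, since $\Lambda\times K_r$ is compact and $\mathcal U'$ is open, a limit of violating pairs would violate (3.1) for $h$.

For such a $g$, define the continuous map
$$\phi(\lambda,x)=\operatorname*{argmin}_{y\in K_r}\ \{\lambda(g)(x,y)+\|y-x\|^2\}.$$
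Clearly $Z_r(g)\subseteq\operatorname{Fix}\phi$. If $\phi(\lambda,x)=x$, testing with $x+s(y-x)$ gives $0\le s\lambda(g)(x,y)+s^2\|y-x\|^2$ for $y\in K_r$ and $0<s\le1$. Hence $\operatorname{Fix}\phi=Z_r(g)$.

If every $(\lambda,x)\in Z_r(g)$ had $\|x\|=r$, then by (3.1) the set $T=K_r$, the map $\phi$ and $d(\lambda,x)=\rho(x/r)$ would form an implicit selection of $\mathcal U$. So some $(\lambda,x)\in Z_r(g)$ has $\|x\|<r$. This $x$ is a local, hence global, minimizer of $\lambda(g)(x,\cdot)$ on $K$, and it solves the problem of $g$. $\square$

For perturbations of the kind used in [17], it is enough to exclude ordinary selections.

**Corollary 3.3.** *Suppose that Assumption 3.1 holds and that some open neighborhood of $\mathcal R$ has no continuous selection. Then the conclusion of Theorem 3.2 about solutions in $K_r$ holds for those $g$ which satisfy Assumption 3.1.*

*Proof.* Choose $r$ and $\epsilon$ as above for this neighborhood. For each $\lambda$, the fibre of $Z_r(g)$ is nonempty. By pseudomonotonicity it equals $\{x\in K_r:\lambda(g)(y,x)\le0,\ \forall y\in K_r\}$ (see [1] or [17, Lemma 3.4]), so it is convex. If all fibres lay in the sphere $\|x\|=r$, each would be a single point $x_\lambda$. As $Z_r(g)$ is compact, $\lambda\mapsto\rho(x_\lambda/r)$ would be a continuous selection. So some $(\lambda,x)\in Z_r(g)$ has $\|x\|<r$, and we conclude as before. $\square$

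### 3.2. Necessity of condition (S)

When (S) fails, we have a direction for each weight that serves all points. To destroy solvability we need a direction for each point that serves all weights. The next lemma performs this exchange.

**Lemma 3.4.** *Let $\mathcal U\subseteq\Lambda\times\Sigma$ have an implicit selection. Let $B$ be a metric space and let $p:B\times\Sigma\to Y$ be continuous, with $\lambda(p(b,d))<1$ for all $b\in B$ and $(\lambda,d)\in\mathcal U$. Then $\{(b,d)\in B\times\Sigma:\xi(p(b,d))<1\}$ has an implicit selection.*

*Proof.* Let $(T,\phi,d)$ be an implicit selection of $\mathcal U$. Extend $p(b,d(\lambda,t))$ from $B\times\operatorname{Fix}\phi$ to a continuous map $\tilde p:B\times\Lambda\times T\to Y$. On the compact convex set $\Lambda\times T$, consider
$$\Phi(b;\lambda,t)=\big(\Pi_\Lambda(\lambda+\tilde p(b,\lambda,t)),\ \phi(\lambda,t)\big).$$
At a fixed point, $(\lambda,d(\lambda,t))\in\mathcal U$, and $\lambda$ maximizes $\mu\mapsto\mu(\tilde p(b,\lambda,t))$ over $\Lambda$. Therefore
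$$\xi\big(p(b,d(\lambda,t))\big)=\lambda\big(p(b,d(\lambda,t))\big)<1.\qquad\square$$

The resulting selection can be made explicit because the sets of admissible directions are highly connected.

**Lemma 3.5.** *Let $Q\subseteq X$ be a closed convex cone whose lineality space $L$ has dimension $q>m$. Let $A:X\to Y$ be linear and $\beta>0$. Then*
$$E=\{z\in Q:\|z\|=1,\ \xi(Az)<\beta\}$$
*is $(q-m-1)$-connected and has the homotopy type of a CW complex.*

*Proof.* The set $E$ is open in the neighborhood retract $Q\cap S^{n-1}$, which gives the last assertion.

Let $L_0=L\cap\ker A$ and $p=\dim L_0\ge q-m$. The unit sphere $S_0$ of $L_0$ lies in $E$. Write $z=a+w$ with $a\in L_0$ and $w\in L_0^\perp$. The conditions $z\in Q$ and $\xi(Az)<\beta$ involve only $w$, and they persist when $w$ is replaced by $sw$ with $0\le s\le1$.

Take a map $S^i\to E$ with $i\le q-m-1$. Since $i<p$, an arbitrarily small perturbation makes its component $a$ nowhere zero. After normalization this is a homotopy in $E$, because $S^i$ is compact and the inequality defining $E$ is strict. Next,
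$$\sqrt{1-s^2\|w\|^2}\,\frac a{\|a\|}+sw,\qquad 1\ge s\ge0,$$
deforms the map within $E$ into $S_0$.

If $p>q-m$, then $i<p-1$ and the map is null-homotopic in $S_0$. If $p=q-m$, then $A(L)=Y$. So there is a unit vector $z_0\in L\cap L_0^\perp$ for which $Az_0$ is a negative multiple of $e$. The arcs $a\cos\vartheta+z_0\sin\vartheta$, $0\le\vartheta\le\pi/2$, then contract $S_0$ within $E$. $\square$

We call $v$ a *feasible direction* at $x\in K$ if $x+\tau v\in K$ for all small $\tau>0$.

**Lemma 3.6.** *Suppose that $K$ is polyhedral and $\ell>2m$, or that $2\ell>n+2m$. Let $G(x):X\to Y$ be a linear map depending continuously on $x\in K$, and suppose that*
$$\mathcal V=\{(x,d)\in K\times\Sigma:\xi(G(x)d)<1\}$$
*has an implicit selection. Then there is a continuous $v:K\to S^{n-1}$ such that, for every $x\in K$, $v(x)$ is a feasible direction at $x$ and $\xi(G(x)v(x))<n+3$.*

*Proof.* Lemma 2.4 gives a continuous $\Psi$ with $\Psi(x)\in\Omega_k(\mathcal V_x)$. In the first case put $P=K$. In the second put $P=X$, and extend $G$, $\mathcal V$ and $\Psi$ to $P$ by composing with $\Pi_K$.

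Take a locally finite triangulation of $P$ so fine that
$$\xi\big((G(x)-G(x'))z\big)\le1\tag{3.2}$$
whenever $\|z\|=1$ and $x,x'$ lie in the same simplex. Let $b_\sigma$ be the barycenter of the simplex $\sigma$. In the first case, let $Q_\sigma$ be the cone of feasible directions at $b_\sigma$. It is the cone of feasible directions at every relative interior point of $\sigma$. In the second case, let $Q_\sigma=K^\infty$. In both cases $K^\infty\subseteq Q_\tau\subseteq Q_\sigma$ when $\tau$ is a face of $\sigma$. Define
$$E_\sigma=\{z\in Q_\sigma:\|z\|=1,\ \xi(G(b_\sigma)z)<\dim\sigma+2\}.$$
By (3.2), $E_\tau\subseteq E_\sigma$ for every face $\tau$ of $\sigma$, and $\mathcal V_x\subseteq E_\sigma$ for $x\in\sigma$. Hence $\Psi(\sigma)\subseteq\Omega_k(E_\sigma)$.

Let $q$ be the lineality dimension of $Q_\sigma$. In the first case $q\ge\max\{\dim\sigma,2m+1\}$. In the second, $q=\ell$ and $\dim\sigma\le n$. In both cases $q-m-1\ge1$ and
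$$\dim\sigma\le2(q-m-1)+1.$$
By Lemmas 3.5 and 2.5, the pair $(\Omega_k(E_\sigma),j(E_\sigma))$ is $(\dim\sigma)$-connected.

By induction over the skeleta, we construct $v$ and a homotopy $H$ from $\Psi$ to $j\circ v$ such that
$$v(\sigma)\subseteq E_\sigma,\qquad H(\sigma\times[0,1])\subseteq\Omega_k(E_\sigma).$$
Suppose that both are defined over $\partial\sigma$, which is empty if $\sigma$ is a vertex. Then $\Psi$ and $H$ map the disc $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$ into $\Omega_k(E_\sigma)$, and its boundary into $j(E_\sigma)$. By the connectivity of the pair, this map extends to a map $\sigma\times[0,1]\to\Omega_k(E_\sigma)$ that sends $\sigma\times\{1\}$ into $j(E_\sigma)$. This defines $H$ and $v$ over $\sigma$.

Finally, let $x\in K$ lie in the relative interior of $\sigma$. Then $v(x)\in Q_\sigma$ is feasible at $x$, and (3.2) gives $\xi(G(x)v(x))<\dim\sigma+3\le n+3$. $\square$

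**Theorem 3.7.** *Suppose that Assumption 3.1 holds, together with one of the following:*

*(a) $K$ contains no line;*

*(b) $K$ is polyhedral and $\ell>2m$;*

*(c) $2\ell>n+2m$;*

*(d) $h(x,y)=f(y)-f(x)$ for some $f:K\to Y$.*

*Then (VEP) is stably solvable if and only if condition (S) holds.*

*Proof.* By Theorem 3.2, it remains to assume that (S) fails and to construct unsolvable problems arbitrarily close to $h$. Fix $r,\epsilon>0$.

*Case (a).* Since (S) fails, $R_1^\lambda\ne\{0\}$ for every $\lambda$. The cone $K^\infty$ is pointed, so some $a\in X$ satisfies $\langle a,d\rangle>0$ on $K^\infty\setminus\{0\}$. The compact convex set $D=\{d\in K^\infty:\langle a,d\rangle=1\}$ meets every $R_1^\lambda$. For each $x\in K$, the minimax theorem gives
$$\min_{d\in D}\xi(h(x,x+d))=\max_{\lambda\in\Lambda}\min_{d\in D}\lambda(h)(x,x+d)\le0.$$
Hence the problem of $h(x,y)-\epsilon\langle a,y-x\rangle e$ has no solution.

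*Cases (b) and (c).* Replacing $X$ by the span of $K$ preserves the hypotheses, so we assume $\operatorname{int}K\ne\emptyset$.

We first smooth $h$. Let $\psi$ be a smooth probability density with compact support in $\operatorname{int}K$. For $0<s<1$, put
$$\tilde h(x,y)=\int\big[h(x,(1-s)y+sz)-h(x,(1-s)x+sz)\big]\psi(z)\,dz.$$
Then $\tilde h\in\mathcal H$. A change of variables moves $y$ into the argument of $\psi$, so $\tilde h$ has a jointly continuous derivative in $y$. Let $F(x)$ be this derivative at $y=x$. Fix $s$ so small that $\|\tilde h-h\|_{r+2}<\epsilon$ and $\xi(\tilde h-h)<\epsilon$ on $K_{r+2}\times K_{r+2}$.

The set
$$\mathcal U=\{(\lambda,d)\in\Lambda\times\Sigma:\lambda(h)(x,x+d)<\epsilon,\ \forall x\in K_{r+1}\}$$
is an open neighborhood of $\mathcal R$, so it has an implicit selection. For $(\lambda,d)\in\mathcal U$ and $x\in K_{r+1}$, convexity yields
$$\lambda(F(x)d)\le\lambda(\tilde h)(x,x+d)<2\epsilon.$$
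Define
$$\delta(x)=2\epsilon+\min\{1,(\|x\|-r)_+\}\max_{\lambda\in\Lambda}\|F(x)^{\mathsf T}\lambda\|,\qquad G(x)=\frac{F(x)}{\delta(x)}.$$
Then $\lambda(G(x)d)<1$ for all $x\in K$ and $(\lambda,d)\in\mathcal U$. Lemma 3.4, applied to $p(x,d)=G(x)d$, verifies the hypothesis of Lemma 3.6. Let $v$ be the field given by that lemma, and set
$$g(x,y)=\tilde h(x,y)-(n+3)\,\delta(x)\,\langle v(x),y-x\rangle\,e.$$
Then $g\in\mathcal H$, and for every $x\in K$,
$$\lim_{\tau\downarrow0}\frac{\xi\big(g(x,x+\tau v(x))\big)}{\tau}=\delta(x)\big[\xi(G(x)v(x))-(n+3)\big]<0.$$
So the problem of $g$ has no solution. Since $\delta=2\epsilon$ on $K_r$,
$$\|g-h\|_r\le\big(1+4r(n+3)\|e\|\big)\epsilon.$$
As $r$ and $\epsilon$ are arbitrary, (VEP) is not stably solvable.

*Case (d).* For each integer $k\ge1$, the set $\{(\lambda,d):\lambda(h)(0,kd)<1\}$ is an open neighborhood of $\mathcal R$. Lemma 3.4, with $B$ a point, gives $d_k\in\Sigma$ with $\xi(h(0,kd_k))<1$. By convexity, $\xi(h(0,td_k))\le t/k$ for $0\le t\le k$. A cluster point $d\in\Sigma$ therefore satisfies $\lambda(f)(td)\le\lambda(f)(0)$ for all $t>0$ and $\lambda\in\Lambda$.

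A closed proper convex function that is bounded above on a ray is nonincreasing along every parallel ray [15, Theorem 8.6]. Hence $d\in R_1^\lambda$ for all $\lambda$, and the problem of $h(x,y)-\epsilon\langle d,y-x\rangle e$ has no solution. $\square$

For $C$-monotone problems, auxiliary variables remove the restrictions on $K$.

**Corollary 3.8.** *Let $h\in\mathcal H$ be $C$-monotone and let $k>n+2m$. Then $h$ satisfies (S) if and only if the problem on $K\times\mathbb R^k$ given by*
$$h'((x,u),(y,w))=h(x,y)+(\|w\|^2-\|u\|^2)e$$
*is stably solvable.*

*Proof.* The map $h'$ is $C$-monotone and its cones are $R_1^\lambda\times\{0\}$. Since $\Sigma\times\{0\}$ is a neighborhood retract of $X\times\mathbb R^k$, condition (S) holds for $h'$ exactly when it holds for $h$. The set $K\times\mathbb R^k$ satisfies (c) of Theorem 3.7. $\square$

*Remark 3.9.* Compared with the existence part of [17, Theorem 4.4], Theorem 3.2 allows every $R_1^\lambda$ to be nontrivial and needs no pseudomonotonicity of the perturbed problems. By Corollary 3.8, whenever a $C$-monotone problem violates (S), there is a $C$-monotone problem with the same cones that is not stably solvable.

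*Remark 3.10.* In cases (a) and (d), the destroying perturbation is linear in $y-x$ and preserves $C$-monotonicity. In cases (b) and (c), it need not satisfy Assumption 3.1. Example 4.5 shows that this cannot be avoided.

## 4. Applications

### 4.1. Line-free feasible sets and vector optimization

**Corollary 4.1.** *Suppose that Assumption 3.1 holds and $K$ contains no line. Then (VEP) is stably solvable if and only if at least one $(EP_\lambda)$, $\lambda\in\Lambda$, has a nonempty compact solution set.*

*Proof.* If some $R_1^\lambda$ is trivial, then (S) holds and Theorem 3.2 applies. If none is trivial, the proof of Theorem 3.7(a) gives unsolvable perturbations. Finally, $R_1^\lambda=\{0\}$ if and only if $(EP_\lambda)$ has a nonempty compact solution set; see [5] or [17, Lemma 3.5]. $\square$

**Corollary 4.2.** *Let $f:K\to Y$ be continuous and $C$-convex, and let $h(x,y)=f(y)-f(x)$. Then (VEP) is stably solvable if and only if $\bigcap_{\lambda\in\Lambda}R_1^\lambda=\{0\}$.*

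*Proof.* A common unit vector of the cones is a constant selection of $\mathcal R$. Conversely, the proof of Theorem 3.7(d) produces such a vector whenever (S) fails. Now apply Theorem 3.7. $\square$

### 4.2. Problems with two criteria

Let $C=\mathbb R^2_+$ and $e=(1,1)$, and identify $(1-t,t)\in\Lambda$ with $t\in[0,1]$.

**Theorem 4.3.** *Under Assumption 3.1, condition (S) holds if and only if no connected subset of $\mathcal R$ projects onto $[0,1]$. This property implies stable solvability, and for $K=\mathbb R^n$ with $n\ge5$ it is equivalent to stable solvability.*

*Proof.* Suppose that a connected subset of $\mathcal R$ projects onto $[0,1]$. The space $[0,1]\times\Sigma$ is locally path-connected, so each open neighborhood of $\mathcal R$ contains a path $(\gamma(s),d(s))$, $0\le s\le1$, with $\gamma(0)=0$ and $\gamma(1)=1$. The fixed points of
$$\phi(t,s)=\Pi_{[0,1]}(s+t-\gamma(s))$$
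are the pairs with $\gamma(s)=t$. Thus $\phi$ and $d(s)$ form an implicit selection, and (S) fails.

Suppose that there is no such subset. Then no component of the compact set $\mathcal R$ meets both end fibres. Hence $\mathcal R$ is the union of two disjoint compact sets, the first missing the fibre over $1$ and the second missing the fibre over $0$. Choose disjoint open neighborhoods of them with the same properties. By Lemma 2.6, their union has no implicit selection.

The last assertion follows from Theorems 3.2 and 3.7. $\square$

For affine data the test is algebraic. Let $K=\mathbb R^n$ and
$$h(x,y)=\big(\langle M_0x+q_0,y-x\rangle,\ \langle M_1x+q_1,y-x\rangle\big),$$
where $M_0,M_1$ are positive semidefinite but not necessarily symmetric. Put $M_t=(1-t)M_0+tM_1$, $q_t=(1-t)q_0+tq_1$ and $\kappa=\min_{0\le t\le1}\dim\ker M_t$. If $\kappa=1$, let $d(t)$ be a polynomial vector with coprime entries such that $M_t^{\mathsf T}d(t)=0$, and put $\psi(t)=\langle q_t,d(t)\rangle$.

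**Corollary 4.4.** *For $n\ge5$, this problem is stably solvable if and only if either $\kappa=0$, or $\kappa=1$ and $\psi$ changes sign at some $t_0\in(0,1)$ with $\dim\ker M_{t_0}=1$. Sufficiency holds for every $n$.*

*Proof.* Here $R_1^t=\{d:M_t^{\mathsf T}d=0,\ \langle q_t,d\rangle\le0\}$. If $\kappa=0$, one of these cones is trivial, so (S) holds.

Wherever $\dim\ker M_t\ge2$, the fibre of $\mathcal R$ is a sphere or hemisphere of positive dimension, and so is connected. A compact set with nonempty connected fibres over $[0,1]$ is connected. Hence (S) fails if $\kappa\ge2$.

Let $\kappa=1$ and $\hat d=d/\|d\|$. If $t_0$ exists, the part of $\mathcal R$ over a small interval around $t_0$ consists of two disjoint arcs, one over $t\le t_0$ and one over $t\ge t_0$. So no connected subset of $\mathcal R$ projects onto $[0,1]$.

Suppose that no such $t_0$ exists. If $\psi\equiv0$, then $\hat d$ is a selection of $\mathcal R$. Otherwise, take the closure of $\{(t,-\operatorname{sgn}\psi(t)\,\hat d(t)):\psi(t)\ne0\}$, and add the finitely many fibres of $\mathcal R$ at which $\dim\ker M_t\ge2$. This compact subset of $\mathcal R$ has nonempty connected fibres, so it is connected. Theorem 4.3 completes the proof. $\square$

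### 4.3. Linear problems ordered by the Lorentz cone

The last example shows that ordinary selections cannot replace implicit ones in (S), and that stable homotopy groups really enter the answer.

**Example 4.5.** Let $\Gamma=SU(3)$ act on $V=\mathbb C^3$, or let $\Gamma=Sp(2)$ act on $V=\mathbb H^2$. The unit sphere of $V$ is $S^N$, with $N=5$ or $N=7$. Let $U$ be the Lie algebra of $\Gamma$ with an invariant inner product. Its dimension is $8$ or $10$. Put
$$K=X=U\times V\times\mathbb R,\qquad Y=\mathbb R\times V,\qquad C=\{(s,p):s\ge\|p\|\},\qquad e=(1,0),$$
so that $\Lambda=\{(1,\mu):\|\mu\|\le1\}$. Define $A_\mu:U\to V$ by $A_\mu u=u\mu$, and set
$$M_\mu(u,w,s)=(-A_\mu^{\mathsf T}w,\ A_\mu u+w,\ s).$$
Since $M_\mu$ is affine in $\mu$ and positive semidefinite, the formula
$$\lambda(h)(x,y)=\langle M_\mu x,y-x\rangle,\qquad\lambda=(1,\mu),$$
defines a $C$-monotone map $h\in\mathcal H$. We claim the following.

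(i) For $\Gamma=SU(3)$, the problem is stably solvable.

(ii) For $\Gamma=Sp(2)$, it is not stably solvable, although all sufficiently close problems satisfying Assumption 3.1 are solvable.

We have $R_1^\lambda=\ker M_\mu^{\mathsf T}=\ker A_\mu\times\{0\}\times\{0\}$. For $\mu=0$ this is $U$. For $\mu\ne0$ it is the three-dimensional Lie algebra of the stabilizer of $\mu$. So the part of $\mathcal R$ over $\|\mu\|=1$ is the bundle
$$S^2\longrightarrow\Gamma/U(1)\longrightarrow S^N.$$
This bundle has a section if and only if the element $\chi=\partial[\mathrm{id}]\in\pi_{N-1}(S^2)$ vanishes. Since $\pi_{N-1}(\Gamma/U(1))=\pi_{N-1}(\Gamma)=0$ by [14], $\chi$ generates $\pi_{N-1}(S^2)$. Applying $\Omega_k$ to each fibre gives a second bundle over $S^N$. By naturality and Lemma 2.5, it has a section if and only if the $k$-fold suspension of $\chi$ vanishes.

Let $\mathcal U_0$ be the open neighborhood of $\mathcal R$ consisting of the pairs $(\lambda,d)$ for which $\|\mu\|<1$ or the orthogonal projection of $d$ onto $R_1^\lambda$ is nonzero. By projection, a continuous selection of $\mathcal U_0$ gives a section of the first bundle. By Lemma 2.4 and projection, an implicit selection gives a section of the second bundle for some $k$.

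For $SU(3)$, the generator of $\pi_4(S^2)=\mathbb Z/2$ stays nonzero under all suspensions [16]. So $\mathcal U_0$ has no implicit selection, and (i) follows from Theorem 3.2.

For $Sp(2)$, the generator of $\pi_6(S^2)=\mathbb Z/12$ is nonzero. So Corollary 3.3 gives the second half of (ii). On the other hand, the fourth stable homotopy group of spheres is zero [16], so the second bundle has a section for large $k$.

Let $\mathcal U$ be any open neighborhood of $\mathcal R$. For some $\eta>0$, its fibres over $\|\mu\|\le\eta$ contain the unit sphere $S^9$ of $U$. Extend the section radially to $\eta\le\|\mu\|\le1$. It then extends over $\|\mu\|\le\eta$ with values in $\Omega_k(S^9)$, because
$$\pi_7(\Omega_k(S^9))=\pi_{k+7}(S^{k+9})=0.$$
By Lemma 2.4, $\mathcal U$ has an implicit selection, so (S) fails. Here $\ell=n=19$ and $m=9$, so Theorem 3.7(b) gives the first half of (ii).

## References

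[1] M. Bianchi, S. Schaible, *Generalized monotone bifunctions and equilibrium problems*, J. Optim. Theory Appl., **90** (1996), 31–43.

[2] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., **4** (1960), 183–191.

[3] A. Dold, *The fixed point index of fibre-preserving maps*, Invent. Math., **25** (1974), 281–297.

[4] J.-H. Fan, R.-Y. Zhong, *Stability analysis for variational inequality in reflexive Banach spaces*, Nonlinear Anal., **69** (2008), 2566–2574.

[5] F. Flores-Bazán, *Existence theory for finite-dimensional pseudomonotone equilibrium problems*, Acta Appl. Math., **77** (2003), 249–297.

[6] P. Franek, M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, **62** (2015), Article 26.

[7] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, (2002).

[8] Y. He, *Stable pseudomonotone variational inequality in reflexive Banach spaces*, J. Math. Anal. Appl., **330** (2007), 352–363.

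[9] V. T. Hieu, *Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities*, arXiv:1804.01078, (2018).

[10] R. Hu, Y.-P. Fang, *Strict feasibility and stable solvability of bifunction variational inequalities*, Nonlinear Anal., **75** (2012), 331–340.

[11] X. X. Huang, Y. P. Fang, X. Q. Yang, *Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization*, J. Optim. Theory Appl., **162** (2014), 548–558.

[12] J. R. Klein, E. B. Williams, *Homotopical intersection theory I*, Geom. Topol., **11** (2007), 939–977.

[13] L. McLinden, *Stable monotone variational inequalities*, Math. Programming, **48** (1990), 303–338.

[14] M. Mimura, H. Toda, *Homotopy groups of SU(3), SU(4) and Sp(2)*, J. Math. Kyoto Univ., **3** (1964), 217–250.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, (1970).

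[16] H. Toda, *Composition Methods in Homotopy Groups of Spheres*, Princeton University Press, Princeton, (1962).

[17] G. Wang, L. Gao, *On the characterization of the solution set for vector equilibrium problem*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.11.25.
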